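\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}_N}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Bayesian Learning of a Gaussian Random Walk\\ in Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well fully Bayesian agents can be relied on to track a changing state over an undirected network. The state is a Gaussian random walk with a known starting point. In each period every agent receives a private Gaussian signal and announces her posterior mean to her neighbors, and she never forgets what she has heard. The signal noise has variance one, and the increments of the state have variance $q\le1$. We prove that on every connected network of $N$ agents, each agent has mean-square deviation (MSD) $\mathcal{O}(\sqrt{q/N}+q^{2/3})$ at all times. No protocol improves this order on a path. We then compare each agent with a benchmark in which all signals are forwarded along the edges. Her MSD never exceeds $288\,q^{-1/4}$ times the benchmark, and this order is attained. On a suitable ring of groups, of arbitrarily large degree, the MSD is of order $q^{3/4}$ in most periods, although deleting links lowers it to $3q$ for everyone. On large $d$-dimensional tori the exponent of $q$ in the MSD is, in most periods, $2/3$ for $d=1$ and $3/4$ for all $d\ge2$, against $(d+1)/(d+2)$ for the benchmark. Bayesian learning is therefore polynomially inefficient from dimension three on. The lower bounds come from an exact second-order recursion for Bayesian beliefs on arc-transitive networks.
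\end{abstract}

\section{Introduction}

A basic question in distributed estimation and social learning is whether individuals who exchange only their opinions can make good use of the information held by the group. For a fixed state and Gaussian signals the answer is positive. Bayesian agents on any connected network reach the estimate they would have formed by pooling all signals \cite{demarzo,mot}. When the state moves, eventual agreement is not enough, since a signal loses its value while it travels. The quality of learning then depends on how fast the network aggregates information.

Most work on the dynamic problem restricts the way agents reason. Acemoglu, Nedi\'c and Ozdaglar \cite{ano} study rules of thumb in the spirit of DeGroot \cite{degroot}. Our starting point is the work of Shahrampour, Rakhlin and Jadbabaie \cite{srj}, who express the mean-square deviation (MSD) of two such rules through the spectrum of the network. They show that one rule matches the Kalman filter \cite{kalman} on large complete graphs and that, under mild conditions, it gains from every new friendship. Frongillo, Schoenebeck and Tamuz \cite{fst} and Dasaratha, Golub and Hak \cite{dgh} let agents optimize with bounded memory, and find that aggregation can fail. On the complete graph, one additional remembered number removes the failure \cite{fst}. General networks are set as a goal in \cite{fst}, where the fully Bayesian model is put aside because of its complexity. Losses that occur despite unrestricted inference are known in other settings, such as sequential learning of a fixed state on directed networks \cite{dh} and economies in which agents observe an endogenous aggregate \cite{rw,hp}.

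We study the fully Bayesian model, with perfect recall, on arbitrary undirected networks. The state is a Gaussian random walk with a known starting point, all signals are Gaussian with the same variance, and $q\le1$ is the ratio of the innovation variance to the signal variance. Our first result bounds the error of each agent, at every time, by the sizes of the balls around her. On any connected network the MSD is $\mathcal{O}(\sqrt{q/N}+q^{2/3})$. The first term is the order of the centralized filter, and the second cannot be avoided on a long path. By comparison, an isolated agent has error of order $q^{1/2}$, and the rules of \cite{srj} cannot beat $q^{3/5}$ on a cycle. The same bound shows that no agent loses more than a factor $\mathcal{O}(q^{-1/4})$ against the forwarding of all signals. The proof starts from the static argument that agreement forces correct weights \cite{demarzo,mot}, with the imitation principle \cite{gk} and a telescoping bound like that of \cite{aaronson}. The sharp exponents come from using, in addition, that disagreements between Bayesian neighbors are uncorrelated over time, a form of Hanson's observation \cite{hanson}.

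Our main result is that the factor $q^{-1/4}$ is attained. We identify a class of arc-transitive networks on which the MSD is of order $q^{3/4}$ in most periods, with constants that do not depend on the degree. The class includes large tori of each dimension $d\ge3$, and long rings of large groups. To prove this we write the Bayesian dynamics as an exact momentum iteration. It is a forced version of the conjugate residual method \cite{saad}; related polynomial iterations have been designed for accelerated gossip \cite{bbg}. The iteration shows that agents can follow the state quickly only if they nearly agree. We then show that in a long network they can rarely do so. This step adapts the idea of sum rules for Jacobi matrices \cite{ks,simon}. We know of no earlier result that gives the order of the error of agents with perfect recall in this model on lattices, or their worst-case loss over all networks.

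Lastly, we return to the value of friendships. In contrast to the monotonicity found in \cite{srj}, adding links can multiply the error of every Bayesian agent by a factor of order $q^{-1/4}$, and no larger order is possible.

\section{Preliminaries}

\subsection{State and Observation Model}

The agents form a finite set $\mathcal{V}=\{1,\dots,N\}$. The state starts at $x_0=0$, and agent $i$ receives a private signal $y_{i,t}$ in each period $t\ge1$, where
\begin{align}
x_{t+1}=x_t+r_t \qquad\text{and}\qquad y_{i,t}=x_t+w_{i,t}. \label{model}
\end{align}
The innovations $r_t$ and the observation noises $w_{i,t}$ are independent centered Gaussian variables with variances $\sigma_r^2$ and $\sigma_w^2$. This is the Gaussian case of the model in \cite{srj} with rate of change one. We choose units in which $\sigma_w^2=1$, and we assume throughout that
\[
q\triangleq\sigma_r^2/\sigma_w^2\in(0,1].
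\]
Cooperation matters most when $q$ is small, as many signals must then be combined to detect a move of the state.

\subsection{Communication Structure}

The network is an undirected graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$ without loops. The graph and the model \eqref{model} are common knowledge. We write $\dist(i,j)$ for graph distance and $B_i(R)=\{j:\dist(i,j)\le R\}$. The following condition is imposed only where it is cited.

\begin{assumption}\label{A1}
The network is connected, $N\ge2$, and it is arc-transitive: any ordered pair of neighbors can be mapped to any other by an automorphism.
\end{assumption}

Under Assumption \ref{A1}, let $P$ be the adjacency matrix divided by the degree, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge-1$, and set
\begin{align*}
\Lambda\triangleq I_N-P \qquad\text{and}\qquad H_j\triangleq\frac1N\sum_{k>j}\frac1{1-\lambda_k}.
\end{align*}

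\subsection{Estimate Updates}

At the start of period $t$, agent $i$ knows all her earlier signals and all earlier announcements of her neighbors. Her \emph{prediction} $\hat x_{i,t}$ is the conditional mean of $x_t$ given this information, and $v_{i,t}\triangleq\Ex(\hat x_{i,t}-x_t)^2$. She then observes $y_{i,t}$ and announces her posterior mean, which we call her \emph{belief}:
\begin{align}
b_{i,t}=\underbrace{\hat x_{i,t}}_{\text{inference from the past}}+\underbrace{\alpha_{i,t}\,(y_{i,t}-\hat x_{i,t})}_{\text{private update}},\qquad \alpha_{i,t}=\frac{v_{i,t}}{1+v_{i,t}}. \label{update}
\end{align}
This defines the process uniquely. By induction all beliefs are linear in the signals, so conditional means are orthogonal projections, which justifies \eqref{update}. Also, $b_{i,t}$ involves $y_{j,\tau}$ only if $\tau\le t-\dist(i,j)$. We put $b_{i,0}=\alpha_{i,0}=0$.

\subsection{Error Process}

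Let $\xi_{i,t}\triangleq b_{i,t}-x_t$. By \eqref{update}, the error variance equals the signal weight: $\Ex\xi_{i,t}^2=\alpha_{i,t}$.

\begin{lemma}\label{basic}
The following hold on every network.
\begin{description}
\item[(a)] For $t\ge1$, we have $q/2\le\alpha_{i,t}\le\sqrt q$ and $v_{i,t}\le\alpha_{i,t-1}+q$. If $t\ge0$ and $t'-t\ge\dist(i,j)$, then $\alpha_{i,t'}\le\alpha_{j,t}+q(t'-t)$. In particular $\alpha_{i,t}\le qt$.
\item[(b)] If $1\le\tau\le t$ and $t-\tau\le\alpha_{i,t}/(4q)$, then $\Ex[\xi_{i,t}w_{i,\tau}]\ge\alpha_{i,t}/2$.
\item[(c)] If $\{i,j\}\in\mathcal{E}$, the differences $b_{i,t}-b_{j,t}$ are uncorrelated over time, and
\[
\sum_{t=s}^{s+\ell-1}\Ex(b_{i,t}-b_{j,t})^2\le2(\alpha_{i,s}+\alpha_{j,s})+4q\ell .
\]
\end{description}
\end{lemma}

Under Assumption \ref{A1} the dynamics can be written out. The numbers $\alpha_{i,t}=\alpha_t$ and $v_{i,t}=v_t$ do not depend on $i$. We stack the agents' variables in random vectors $b_t,\hat x_t,y_t,w_t,\xi_t\in\Real^N$, and use the inner product $\ip{f}{f'}\triangleq\frac1N\Ex[f^{\mathsf T}f']$ with norm $\|\cdot\|$. Define
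\begin{align*}
\delta_t\triangleq\ip{b_t}{\Lambda b_t},\qquad h_t\triangleq\|\hat x_{t+1}-b_t\|^2,\qquad g_t\triangleq\|b_{t+1}-b_t\|^2 .
\end{align*}
The \emph{disagreement} $\delta_t$ equals $\frac12\Ex(b_{i,t}-b_{j,t})^2$ on any edge. The quantities $h_t$ and $g_t$ are the sizes of the social revision and of the total revision of a belief.

\begin{lemma}\label{recursion}
Given Assumption \ref{A1}, the increments $b_{t+1}-b_t$, $t\ge0$, are orthogonal, and $\ip{b_t}{\Lambda b_\tau}=0$ for $t\ne\tau$. For $t\ge1$,
\begin{align}
\delta_t\ge\alpha_t^2,\qquad h_t\ge\delta_t/2,\qquad g_t=h_t+\alpha_{t+1}v_{t+1}=\alpha_t+q-\alpha_{t+1}. \label{sizes}
\end{align}
Let $u_0\triangleq0$, and for $t\ge1$ let $u_t\triangleq(\hat x_{t+1}-b_t)/h_t$ and $\eta_t\triangleq y_t-\hat x_t-v_tu_{t-1}$. Then
\begin{align}
u_t=u_{t-1}-\frac{1}{\delta_t}\Lambda b_t+\frac1{\delta_t}\sum_{\tau=1}^t\ip{\Lambda b_t}{w_\tau}\,\eta_\tau-\eta_t . \label{momentum}
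\end{align}
\end{lemma}

The vector $u_t$ acts as a momentum. Apart from the small direct step in \eqref{update}, signals move beliefs only by accelerating them.

\section{Social Learning: Guarantees and Limits of Bayesian Updating}

We do not assume that the errors reach a steady state. Our upper bounds hold in every period. We say that a statement holds \emph{in most periods} if it holds on a set of periods of lower asymptotic density at least $9/10$.

\begin{definition}[Mean-Square Deviation and Benchmark]
For an agent $i$ and a period $t\ge1$,
\[
\MSD_{i,t}\triangleq\Ex\xi_{i,t}^2=\alpha_{i,t}\qquad\text{and}\qquad
\OPT_{i,t}\triangleq\mathrm{Var}\big(x_t\,\big|\,y_{j,\tau}:\ \tau\le t-\dist(i,j)\big).
\]
\end{definition}

No protocol that crosses one edge per period can beat $\OPT_{i,t}$, and forwarding all signals attains it. The MSD of \cite{srj} concerns predictions. The distinction affects only constants, since $\alpha_{i,t}\le v_{i,t}\le3\alpha_{i,t}$.

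\begin{lemma}\label{benchmark}
On every network, $\OPT_{i,t}\ge q/2$. For every integer $R\ge1$ and all $t\ge R$,
\[
\frac14\min\Big\{qR,\frac1{R|B_i(R)|}\Big\}\le\OPT_{i,t}\le2qR+\frac1{R|B_i(R)|}.
\]
\end{lemma}

The next theorem gives the corresponding guarantee for Bayesian agents.

\begin{theorem}[MSD on Every Network]\label{upper}
On every network, for every agent $i$, period $t$ and integer $R\ge1$,
\begin{align}
\MSD_{i,t}\le48\max\bigg\{\sqrt{\frac{q}{|B_i(R)|}},\ q^{3/4}R^{1/4},\ qR\bigg\}. \label{ball}
\end{align}
Given Assumption \ref{A1}, we also have, for every $1\le j\le N$,
\begin{align}
\MSD_{i,t}\le48\max\Big\{\sqrt{qj/N},\ q^{3/4}H_j^{1/4}\Big\}. \label{spectral}
\end{align}
\end{theorem}

\begin{corollary}\label{universal}
For every agent $i$ and period $t$, the following hold.
\begin{description}
\item[(a)] On every connected network, $\MSD_{i,t}\le96\max\{\sqrt{q/N},q^{2/3}\}$. On paths and cycles, $\OPT_{i,t}$ has this same order for large $t$.
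\item[(b)] If $i$ has at least $q^{-1/2}$ neighbors, then $\MSD_{i,t}\le48\,q^{3/4}$.
\item[(c)] On every network, $\MSD_{i,t}\le288\,q^{-1/4}\,\OPT_{i,t}$.
\end{description}
\end{corollary}
\begin{proof}
For (a), take $R=\lceil q^{-1/3}\rceil$ in \eqref{ball} and use $|B_i(R)|\ge\min\{N,R\}$. On paths and cycles $|B_i(R)|\le\min\{N,3R\}$, so the lower bound follows from Lemma \ref{benchmark} with $R=\lceil q^{-1/3}\rceil$ and with $R=\lceil(qN)^{-1/2}\rceil$, the latter being needed only when $N\le q^{-1/3}$. For (b), take $R=1$.

For (c), write $O=\OPT_{i,t}$ and let $R=\lfloor4O/q\rfloor+1$, so that $4O<qR\le6O$. If $t<R$, then $\alpha_{i,t}\le qt\le6O$. Otherwise Lemma \ref{benchmark} gives $1/|B_i(R)|\le4RO$. Each of the three terms in \eqref{ball} is then at most $6q^{-1/4}O$.
\end{proof}

An agent with $1/q$ neighbors has a benchmark of order $q$, so one might expect the exponent in (b) to improve as the degree grows. Our main theorem shows that it does not.

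\begin{theorem}[The $q^{3/4}$ Barrier]\label{barrier}
For every $H\ge1$ there are constants $c,C>0$, depending only on $H$, with the following property. Let the network satisfy Assumption \ref{A1}, with $N\ge32/q$ and $H_1\le H$. Suppose that for some integer $k\ge q^{-1/2}\log N$,
\begin{align}
\sum_{j:\,\dist(i,j)=k}[P^k]_{ij}\ge2^{-k}. \label{long}
\end{align}
Then $\MSD_{i,t}\le Cq^{3/4}$ in every period, and $\MSD_{i,t}\ge cq^{3/4}$ for all agents in most periods.
\end{theorem}

Condition \eqref{long} says that the network is long. It holds if, for $k$ steps, half of the edges at each vertex lead onward in a consistent direction. The bound on $H_1$ is the finite analogue of transience of the random walk. Lattices are the first examples.

\begin{corollary}\label{tori}
Fix $d\ge1$, and let $\mathcal{G}$ be the torus $\mathbb{Z}_L^d$, with $L$ large enough in terms of $d$ and $q$. Up to constants that depend only on $d$, we have $\OPT_{i,t}\asymp q^{(d+1)/(d+2)}$ for large $t$, while in most periods:
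\begin{description}
\item[(a)] For $d=1$, $\ \MSD_{i,t}\asymp q^{2/3}$.
\item[(b)] For $d=2$, $\ q^{3/4}\lesssim\MSD_{i,t}\lesssim q^{3/4}\log^{1/4}(2/q)$.
\item[(c)] For $d\ge3$, $\ \MSD_{i,t}\asymp q^{3/4}$.
\end{description}
\end{corollary}
\begin{proof}
Lemma \ref{benchmark} with $R=\lceil q^{-1/(d+2)}\rceil$ gives the benchmark, and hence the lower bounds in (a) and (b). Corollary \ref{universal}(a) completes (a). The torus is arc-transitive, and its eigenvalues are $\frac1d\sum_{l=1}^d\cos(2\pi n_l/L)$ for $n\in\mathbb{Z}_L^d$. Counting lattice points gives $1-\lambda_k\gtrsim(k/N)^{2/d}$ for $k\ge2$. For $d=2$ and $j=\lceil N\sqrt q\rceil$ this yields $H_j\lesssim\log(2/q)$, so \eqref{spectral} completes (b).

For $d\ge3$ it yields $H_1\lesssim1$. Take $k=\lfloor L/2\rfloor$, which exceeds $q^{-1/2}\log N$ for large $L$. With probability $2^{-k}$ a walk takes $k$ steps in positive coordinate directions, and it then ends at distance $k$. Theorem \ref{barrier} gives (c).
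\end{proof}

We can compare these rates with the two estimators of \cite{srj}. For a symmetric communication matrix with eigenvalues $\mu_k$ and a signal weight $\alpha$, Theorem 5 of that paper shows that each has steady-state MSD at least
\[
\frac{q}{2\alpha}+\frac1N\sum_{k=1}^N\frac{\alpha^2\mu_k^2}{1-(\mu_k-\alpha)^2}.
\]
On a torus the second term is at least $\alpha^2/(2d+1)$, so no tuning improves on the order $q^{2/3}$. On a cycle, a fraction at least of order $\sqrt\alpha$ of the eigenvalues exceed $1-\alpha/2$. The second term is then at least of order $\alpha^{3/2}$, and the total at least of order $q^{3/5}$. Thus Bayesian agents improve polynomially on these rules in every dimension, but they have the exponent of the benchmark only for $d\le2$.

\subsection*{Disagreement Analysis}

Theorem \ref{barrier} follows from two lemmas. The first says that disagreement slows the response to a move of the state.

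\begin{lemma}\label{slow}
Given Assumption \ref{A1}, suppose that $\alpha_\tau\le C_1q^{3/4}$ for all $\tau$, where $C_1\ge1$. Let $0<c_1\le1$, and let $\ell$ be an integer with $1\le\ell\le\min\{t,\sqrt{c_1}\,q^{-1/4}/(32C_1)\}$. If $\delta_\tau\ge c_1q$ for $t-\ell<\tau\le t$, then $\alpha_t\ge q\ell/4$.
\end{lemma}

The second says that a long network sustains disagreement.

\begin{lemma}\label{persist}
Under the conditions of Theorem \ref{barrier}, there is $c_1\in(0,1]$, depending only on $H$, such that in most periods $t$ we have $\delta_\tau\ge c_1q$ for all $\tau$ with $t-q^{-1/4}<\tau\le t$.
\end{lemma}

The idea is as follows. By \eqref{momentum}, a prediction puts weight $h_t/\delta_t$ on the average of the latest beliefs of the neighbors. Over $k$ periods, the product of these weights multiplies the noise of agents at distance $k$. By \eqref{long}, their geometric mean can hardly exceed $2$. On the other hand, the inequality $\Lambda\preceq2I_N$ forces the long-run geometric mean of $g_t/\delta_t$ to be at least $2$, with a surplus whenever $\delta_t$ changes. The two bounds nearly meet, so $\delta_t$ varies slowly and stays near $g_t/2$. Finally, $g_t$ averages to $q$.

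\section{The Impact of Friendships on Bayesian Learning}

A new link gives its two endpoints more to observe. It also changes their beliefs, which can make their signals harder for others to recover. The next theorem determines how harmful this can be.

Let $\mathcal{R}_{L,m}$ be the \emph{ring of groups}. It has $L$ groups of $m$ agents arranged in a cycle, and two agents are linked exactly when their groups are adjacent.

\begin{theorem}\label{friends}
There is an absolute constant $c>0$ such that the following hold for every $q\in(0,1]$.
\begin{description}
\item[(a)] Adding any set of links to any network multiplies each $\MSD_{i,t}$ by at most $288\,q^{-1/4}$.
\item[(b)] Let $m\ge32/q$ and $L=2\lceil2q^{-1/2}\log m\rceil$. On $\mathcal{R}_{L,m}$, all agents have $\MSD_{i,t}\ge cq^{3/4}$ in most periods.
\item[(c)] The same network has a spanning subnetwork on which $\MSD_{i,t}\le3q$ for all agents and all periods.
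\end{description}
In particular, the supremum of $\MSD_{i,t}/\OPT_{i,t}$ over all networks, agents and periods is of order $q^{-1/4}=\sqrt{\sigma_w/\sigma_r}$.
\end{theorem}
\begin{proof}
The benchmark of the larger network is at most the MSD in the smaller one, so (a) follows from Corollary \ref{universal}(c).

For (b), the network is arc-transitive, and $N=Lm\ge32/q$. Since $q^{-1/2}\le\sqrt{m/32}$ and $\log m\le\sqrt m$, we have $L\le m/\sqrt2+2\le m$. Hence $k=L/2$ satisfies $k\ge q^{-1/2}\log N$. A walk that moves clockwise $k$ times ends at distance $k$, which gives \eqref{long}. The eigenvalues of $P$ are $\cos(2\pi n/L)$ for $0\le n<L$, together with $L(m-1)$ zeros. Therefore
\[
H_1=\frac{m-1}{m}+\frac{L^2-1}{6Lm}\le2,
\]
and Theorem \ref{barrier} applies with $H=2$.

For (c), pair up consecutive groups and choose one center in each group. Link each center to the $m-1$ non-centers of the paired group, and delete all other links. What remains is a union of disjoint stars with $m$ agents each. If a center knows the past signals of a leaf, she can compute that leaf's prediction, and then recover the current signal from \eqref{update}. By induction, she enters each period knowing all earlier signals in her star. Her MSD is thus at most $q+1/m$. By Lemma \ref{basic}(a), that of a leaf is at most $2q+1/m\le3q$.

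By (c), $\OPT_{i,t}\le3q$ on $\mathcal{R}_{L,m}$. The last statement now follows from (b) and Corollary \ref{universal}(c).
\end{proof}

Part (c) shows that the loss in (b) is not forced by the restriction to one number per message. The same agents, announcing their beliefs in the same way, reach the order of the benchmark once most links are removed.

\section{Conclusion}

We analyzed Bayesian agents with perfect recall who track a Gaussian random walk by exchanging posterior means on an undirected network. Their error on any connected network is $\mathcal{O}(\sqrt{q/N}+q^{2/3})$, which is the best order that any protocol can guarantee over all such networks. On a given network they can fall short of the benchmark by a factor of order $q^{-1/4}$, and by no more. A polynomial loss already occurs on the three-dimensional torus, where persistent disagreement between neighbors slows their common response to the state.

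Several questions remain open. Our bounds in dimension two differ by a factor $\log^{1/4}(2/q)$. Theorem \ref{barrier} needs arc-transitivity, and we do not know its analogue for irregular networks. We have also not treated unequal signal variances, or the rates of change other than one that are allowed in \cite{srj}.

\newpage
\section*{Supplementary Material}

\noindent\textbf{\emph{Proof of Lemma \ref{basic}}}. Let $j$ be $i$ or a neighbor of $i$. Agent $i$ knows $b_{j,t}$ in period $t+1$, and $\Ex(b_{j,t}-x_{t+1})^2=\alpha_{j,t}+q$. Hence $v_{i,t+1}\le\alpha_{j,t}+q$, and by orthogonality
\begin{align}
\Ex(b_{i,t+1}-b_{j,t})^2=\alpha_{j,t}+q-\alpha_{i,t+1}. \label{pyth}
\end{align}
The left side is nonnegative, and iterating along a path gives the comparison in (a). The innovation $r_{t-1}$ is independent of the past, so $v_{i,t}\ge q$ and $\alpha_{i,t}\ge q/2$. If $\alpha_{i,t-1}\le\sqrt q$, then $\alpha_{i,t}\le(\sqrt q+q)/(1+\sqrt q+q)\le\sqrt q$. This proves (a).

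The error $\xi_{i,t}$ is orthogonal to $y_{i,\tau}$ and to $b_{i,t}$. Therefore
\[
\Ex[\xi_{i,t}w_{i,\tau}]=-\Ex[\xi_{i,t}x_\tau]=\alpha_{i,t}+\Ex[\xi_{i,t}(x_t-x_\tau)]\ge\alpha_{i,t}-\sqrt{\alpha_{i,t}\,q(t-\tau)},
\]
which gives (b).

For $\tau<t$, both endpoints of the edge know $b_{i,\tau}-b_{j,\tau}$ in period $t$. This variable is thus orthogonal to $\xi_{i,t}-\xi_{j,t}=b_{i,t}-b_{j,t}$. Comparing $b_{i,t}$ and $b_{j,t}$ with $b_{i,t+1}$ through \eqref{pyth}, we get
\[
\Ex(b_{i,t}-b_{j,t})^2\le2(\alpha_{i,t}+\alpha_{j,t})-4\alpha_{i,t+1}+4q .
\]
Average this with the same inequality for $i$ and $j$ exchanged. The resulting bound telescopes, which proves (c). \qed

\medskip
\noindent\textbf{\emph{Proof of Lemma \ref{recursion}}}. For $t\ne\tau$ we have $\ip{b_t}{\Lambda b_\tau}=0$ by Lemma \ref{basic}(c). The term $\alpha_tw_t$ in $b_t$ is independent of the rest of $b_t$, and $P$ has zero trace, so $\delta_t\ge\alpha_t^2$.

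Consider the following spaces of random vectors, spanned with scalar coefficients:
\[
\mathcal{S}_t=\mathrm{span}\{y_\tau,\Lambda b_\tau:\tau\le t\}\qquad\text{and}\qquad\mathcal{S}_t^-=\mathcal{S}_{t-1}+\mathrm{span}\{y_t\}.
\]
Write $\hat x_{i,t+1}$ as a linear combination of the signals of $i$ and the beliefs of her neighbors. This identity remains valid when an automorphism is applied to the indices. Averaging over the automorphisms that fix $i$ makes the weights of all her neighbors equal, and vertex-transitivity lets us use the same weights for every $i$. By induction, $\hat x_{t+1}\in\mathcal{S}_t$ and $b_t\in\mathcal{S}_t^-$. Each agent knows her own coordinate of every vector in these spaces at the corresponding time. So $\hat x_{t+1}$ and $b_t$ are the orthogonal projections of $x_t\one$ on $\mathcal{S}_t$ and $\mathcal{S}_t^-$.

Put $\pi_t=y_t-\hat x_t$ and $s_t=\hat x_{t+1}-b_t$. Then $\pi_t$ spans the orthogonal complement of $\mathcal{S}_{t-1}$ in $\mathcal{S}_t^-$, and $\|\pi_t\|^2=1+v_t$. Since $\ip{\Lambda b_t}{\hat x_{t+1}}=\ip{\Lambda b_t}{x_t\one}=0$, we have
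\begin{align}
\ip{\Lambda b_t}{s_t}=-\delta_t . \label{social}
\end{align}
Thus $s_t\neq0$, and it spans the orthogonal complement of $\mathcal{S}_t^-$ in $\mathcal{S}_t$. It follows that $\pi_1,s_1,\dots,\pi_t,s_t$ is an orthogonal basis of $\mathcal{S}_t$. With $s_0=0$, the increments $b_{t+1}-b_t=s_t+\alpha_{t+1}\pi_{t+1}$ are therefore orthogonal. This and \eqref{pyth} give both expressions for $g_t$. By \eqref{social} and $\Lambda^2\preceq2\Lambda$, we have $\delta_t^2\le2\delta_th_t$, which completes \eqref{sizes}.

We now expand $\Lambda b_t$ in this basis. For $\tau\le t$, let $z_\tau=\ip{\Lambda b_t}{w_\tau}-\delta_t1_{\{\tau=t\}}$. Since $\pi_\tau=(1+v_\tau)(y_\tau-b_\tau)$, the coefficient of $\pi_\tau$ is $\ip{\Lambda b_t}{y_\tau-b_\tau}=z_\tau$. For $2\le\tau\le t$, the coefficient of $u_{\tau-1}=s_{\tau-1}/h_{\tau-1}$ is
\[
\ip{\Lambda b_t}{s_{\tau-1}}=\ip{\Lambda b_t}{b_\tau-b_{\tau-1}-\alpha_\tau\pi_\tau}=\delta_t1_{\{\tau=t\}}-v_\tau z_\tau .
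\]
The coefficient of $u_t$ is $-\delta_t$ by \eqref{social}. Hence $\Lambda b_t=\delta_t(u_{t-1}-u_t)+\sum_{\tau\le t}z_\tau\eta_\tau$, which is \eqref{momentum}. \qed

\medskip
The vectors $b_t$ are orthogonal for the form $\ip{\cdot}{\Lambda\,\cdot}$. We record the resulting Bessel inequality, valid for any square-integrable random vector $f$:
\begin{align}
\sum_{t\ge1}\frac{\ip{b_t}{\Lambda f}^2}{\delta_t}\le\ip{f}{\Lambda f}. \label{bessel}
\end{align}

\medskip
\noindent\textbf{\emph{Proof of Lemma \ref{benchmark}}}. The only available signal from period $t$ is $y_{i,t}$. Even if $x_{t-1}$ is revealed, the variance is therefore $q/(1+q)\ge q/2$.

The optimal estimate is linear. For $0\le n<R$, let $\beta_n$ be its total weight on signals from periods $t-n,\dots,t$. The coefficient of $r_{t-1-n}$ in its error is $\beta_n-1$. If every $\beta_n\le1/2$, the error variance is at least $qR/4$. Otherwise, at most $R|B_i(R)|$ signals carry total weight above $1/2$. By the Cauchy--Schwarz inequality, their noise contributes at least $1/(4R|B_i(R)|)$.

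For the upper bound, average the signals of $B_i(R)$ over the periods $t-2R+1,\dots,t-R$. If $t<2R$, use the estimate $0$. \qed

\medskip
\noindent\textbf{\emph{Proof of Theorem \ref{upper}}}. Let $V=|B_i(R)|$ and
\[
\ell=\Big\lceil\max\big\{R,\ (2/(qV))^{1/2},\ (5R/q)^{1/4}\big\}\Big\rceil .
\]
It suffices to show that $\alpha_{i,t}\le16q\ell$ for all $t$. Suppose this fails, and let $t^*$ be the first period in which it does. Then $t^*>16\ell$. Let $W=\{t^*-2\ell+1,\dots,t^*-\ell\}$, and let $W'$ be the $\ell$ periods before $W$. For $j\in B_i(R)$ and $t\in W$, Lemma \ref{basic}(a) gives
\[
14q\ell\le\alpha_{i,t^*}-2q\ell\le\alpha_{j,t}\le\alpha_{i,t-\ell}+q\ell\le17q\ell .
\]
Define $\bar\xi_j=\ell^{-1}\sum_{t\in W}\xi_{j,t}$ and $\omega_j=\ell^{-1/2}\sum_{\tau\in W'}w_{j,\tau}$. The variables $\omega_j$ are orthonormal. For $j$ in the ball and for edges $\{j,j'\}$ inside it, parts (b) and (c) of Lemma \ref{basic} give
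\begin{align}
\Ex[\bar\xi_j\omega_j]\ge7q\ell^{3/2},\qquad\Ex\bar\xi_j^2\le17q\ell,\qquad\Ex(\bar\xi_j-\bar\xi_{j'})^2\le\frac{72q\ell}{\ell^2}=\frac{72q}{\ell}. \label{three}
\end{align}
The last bound uses that disagreements are uncorrelated over time.

Take a shortest-path tree of the ball, rooted at $i$, and let $\nabla_e$ be the difference of $\bar\xi$ across its edge $e$. Each $\bar\xi_j-\bar\xi_i$ is a sum of at most $R$ such differences, so
\[
\big(\Ex[\bar\xi_j\omega_j]\big)^2\le2\big(\Ex[\bar\xi_i\omega_j]\big)^2+2R\sum_e\big(\Ex[\nabla_e\,\omega_j]\big)^2 .
\]
Sum over $j$, and apply Bessel's inequality for the family $\omega_j$. The tree has fewer than $V$ edges, so \eqref{three} yields $49q^2\ell^3V\le34q\ell+144RVq/\ell$. By the choice of $\ell$,
\begin{align}
49q\ell^2\le\frac{34}{V}+\frac{144R}{\ell^2}\le17q\ell^2+29q\ell^2, \label{contradiction}
\end{align}
a contradiction. This proves \eqref{ball}.

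For \eqref{spectral}, take $\ell=\lceil\max\{(2j/(qN))^{1/2},(5H_j/q)^{1/4}\}\rceil$. The maximum is at least one, since either $j\ge N/2$ or $H_j\ge1/4$. Suppose again that $\alpha_t$ exceeds $16q\ell$. All agents have equal variances, so \eqref{three} holds at every vertex and edge. In vector form,
\[
\ip{\bar\xi}{\omega}\ge7q\ell^{3/2},\qquad\|\bar\xi\|^2\le17q\ell,\qquad\ip{\bar\xi}{\Lambda\bar\xi}\le36q/\ell .
\]
Split the standard Gaussian vector $\omega$ into its component along the first $j$ eigenvectors of $P$ and the remainder. The Cauchy--Schwarz inequality gives
\[
\ip{\bar\xi}{\omega}\le\|\bar\xi\|\sqrt{j/N}+\ip{\bar\xi}{\Lambda\bar\xi}^{1/2}H_j^{1/2}.
\]
Squaring gives \eqref{contradiction} with $j/N$ in place of $1/V$ and $H_j$ in place of $R$, which is again a contradiction. \qed

\medskip
\noindent\textbf{\emph{Proof of Lemma \ref{slow}}}. Fix $s$ with $t-\ell\le s<t$. By symmetry, the coefficient of the innovation $r_s$ in each vector $f$ of Lemma \ref{recursion} is a multiple of $\one$. Denote this multiple by $[f]$. Then $[\Lambda b_\tau]=0$ for all $\tau$, and $[b_\tau]=[\hat x_{\tau+1}]=[u_\tau]=[\eta_\tau]=0$ for $\tau\le s$.

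Put $\beta=2C_1q^{3/4}$ and $U=4\ell/\sqrt{c_1q}$, so that $\beta U\le1/4$. We have $\alpha_\tau\le v_\tau\le\beta$ for all $\tau$. By \eqref{sizes}, we also have $\sum_{\tau=s+1}^th_\tau\le\alpha_{s+1}+q\ell\le\beta$. We show by induction on $n=s+1,\dots,t$ that
\[
|[\hat x_n]|\le\tfrac12\qquad\text{and}\qquad|[u_{n-1}]|\le U .
\]
Both coefficients vanish for $n=s+1$. Assume the bounds up to $n$. For $s<\tau\le n$ they give $|[y_\tau-\hat x_\tau]|\le3/2$ and $|[\eta_\tau]|\le2$. Let $f=\sum_{\tau=s+1}^n[\eta_\tau]\,w_\tau$, so that $\ip{f}{\Lambda f}\le4\ell$. Summing \eqref{momentum}, and noting that $b_\tau$ is independent of later noises, we get
\[
[u_n]=\sum_{\tau=s+1}^n\frac{\ip{b_\tau}{\Lambda f}}{\delta_\tau}-\sum_{\tau=s+1}^n[\eta_\tau].
\]
By the Cauchy--Schwarz inequality and \eqref{bessel},
\[
|[u_n]|\le\Big(\sum_{\tau=s+1}^n\frac1{\delta_\tau}\Big)^{1/2}\,2\sqrt\ell+2\ell\le\frac{2\ell}{\sqrt{c_1q}}+2\ell\le U .
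\]
Both $b_n$ and $\hat x_{n+1}$ are obtained from $\hat x_{s+1}$ by adding terms $\alpha_\tau(y_\tau-\hat x_\tau)$ and $h_\tau u_\tau$ with $s<\tau\le n$. Hence $|[b_n]|$ and $|[\hat x_{n+1}]|$ are at most $\frac32\ell\beta+\beta U\le2\beta U\le\frac12$. This completes the induction, and its last step gives $|[b_t]|\le1/2$.

Each of the $\ell$ independent innovations $r_{t-\ell},\dots,r_{t-1}$ thus has a coefficient of absolute value at least $1/2$ in $\xi_{i,t}$. Therefore $\alpha_t\ge q\ell/4$. \qed

\medskip
\noindent\textbf{\emph{Proof of Lemma \ref{persist}}}. By \eqref{spectral} with $j=1$, we have $\alpha_t\le C_1q^{3/4}$ for all $t$, where $C_1=48H^{1/4}$. The constants $C_2,C_3$ below depend only on $H$. Let $T$ be a multiple of $k$. We write $\mathcal{O}(1)$ for terms that are bounded independently of $T$.

\smallskip
\emph{Step 1: the weight on neighbors.} By \eqref{momentum}, the vector $\hat x_{t+1}-(h_t/\delta_t)Pb_t$ lies in $\mathcal{S}_t^-$. The $i$-th coordinate of a vector in $\mathcal{S}_t^-$ involves $w_{j,s}$ only if $\dist(i,j)\le t-s$. By \eqref{update} and induction on the distance, when $\dist(i,j)=k$ the coefficient of $w_{j,s}$ in $b_{i,s+k}$ is
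\[
\alpha_s\,[P^k]_{ij}\prod_{t=s}^{s+k-1}\frac{h_t}{(1+v_{t+1})\,\delta_t}.
\]
The squares of these coefficients sum to at most $\alpha_{s+k}\le1$, so the coefficients sum to at most $\sqrt N$. We have $\alpha_s\ge q/2\ge1/N$ and $v_{t+1}\le2\sqrt q$. With \eqref{long}, this gives
\[
\sum_{t=s}^{s+k-1}\log\frac{h_t}{2\delta_t}\le\frac32\log N+2k\sqrt q\le4k\sqrt q .
\]
By \eqref{sizes} and $v_{t+1}\le\alpha_t+q\le3\alpha_t$, we have $\log(g_t/h_t)\le v_{t+1}^2/h_t\le18\alpha_t^2/\delta_t$. Adding over blocks of length $k$, we obtain
\begin{align}
\sum_{t=1}^T\log\frac{g_t}{2\delta_t}\le4\sqrt q\,T+18\sum_{t=1}^T\frac{\alpha_t^2}{\delta_t}. \label{gain}
\end{align}

\smallskip
\emph{Step 2: a sum rule.} Consider the Gram matrix of the increments $b_{t+1}-b_t$, $t\ge0$, for the positive semi-definite form $\ip{\cdot}{(2I_N-\Lambda)\,\cdot}$. By Lemma \ref{recursion} it is tridiagonal. Its diagonal entries are $2g_t-\delta_t-\delta_{t+1}$, and its $(t-1,t)$ entry is $\delta_t$. Let $e_t$ be its successive pivots, so that $e_t$ is the squared distance, in this form, from $b_{t+1}-b_t$ to the span of the earlier increments. The fresh noise $\alpha_{t+1}w_{t+1}$ shows that $e_t\ge\alpha_{t+1}^2\ge q^2/4$. The pivot recursion reads
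\[
2g_t=\delta_t+\delta_{t+1}+e_t+\frac{\delta_t^2}{e_{t-1}}\qquad(t\ge1).
\]
Thus $g_t/2$ is the arithmetic mean of four positive numbers. Let $D_t\ge0$ be the logarithm of the ratio of their arithmetic and geometric means:
\[
D_t=\log\frac{g_t}{2\delta_t}-\frac14\log\frac{\delta_{t+1}e_t}{\delta_te_{t-1}} .
\]
The last term telescopes, and $\delta_{T+1}e_T\ge q^4/16$. By \eqref{gain},
\begin{align}
\sum_{t=1}^TD_t\le4\sqrt q\,T+18\sum_{t=1}^T\frac{\alpha_t^2}{\delta_t}+\mathcal{O}(1). \label{sumrule}
\end{align}

\smallskip
\emph{Step 3: the cost of agreement.} For $K\ge1$, call a period $t$ \emph{$K$-quiet} if $\delta_t\le e^{-K}q/4$. We claim that if an interval of periods $J$ contains a $K$-quiet period $t$ and a period $t'$ with $g_{t'}\ge q/2$, then
\begin{align}
\sum_{\tau\in J}D_\tau\ge\frac{K}{20|J|}. \label{cost}
\end{align}
Let $\theta_\tau$ be the logarithm of the ratio between the largest and the smallest of the four numbers at time $\tau$. Pair the largest with the smallest, and pair the other two. The overall arithmetic mean is at least the geometric mean of the two pair averages. Hence $D_\tau\ge\varphi(\theta_\tau)$, where $\varphi(\theta)=\frac12\log\cosh(\theta/2)$. This function is convex and increasing on $[0,\infty)$, and $\varphi(\theta)\ge\min\{\theta,\theta^2\}/20$.

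The logarithms of $\delta_\tau$, $\delta_{\tau+1}$ and $g_\tau/2$ differ pairwise by at most $\theta_\tau$. Passing from $\delta_t$ to $g_{t'}/2$ one period at a time gives $\sum_{\tau\in J}\theta_\tau\ge K$. By convexity, $\sum_{\tau\in J}D_\tau\ge|J|\,\varphi(K/|J|)$, which implies \eqref{cost}.

\smallskip
\emph{Step 4: a local bound on $\alpha_t^2/\delta_t$.} Define the \emph{scale} of a period $t$ as the least $n\in\{1,2,4,\dots\}$ with $\alpha_t\le16nq$. For each such $n$, divide the periods $1,2,\dots$ into consecutive blocks of length $n$. We claim that every block $I$ of length $n$ satisfies
\begin{align}
\sum_{t\in I\text{ of scale }n}\frac{\alpha_t^2}{\delta_t}\le\frac{16H}{n}. \label{local}
\end{align}
For $n=1$ this follows from $\delta_t\ge\alpha_t^2$. For $n\ge2$, the periods in the sum have $\alpha_t>8nq$, and so $t>8n$. Let $t_0$ be the first of them, and put $\omega=n^{-1/2}\sum_{\tau=t_0-n+1}^{t_0}w_\tau$. Let $\bar\omega$ be the projection of $\omega$ on the direction $\one$, and let $f=\Lambda^+\omega$, where $\Lambda^+$ is the pseudo-inverse. Then $\Lambda f=\omega-\bar\omega$, $\|\bar\omega\|^2=1/N$, and $\ip{f}{\Lambda f}=H_1$. By Lemma \ref{basic}(b) and $1/N\le\alpha_t/16$, every period in the sum satisfies
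\[
\ip{b_t}{\Lambda f}=\ip{\xi_t}{\omega}-\ip{\xi_t}{\bar\omega}\ge\frac{\sqrt n\,\alpha_t}{2}-\sqrt{\frac{\alpha_t}{N}}\ge\frac{\sqrt n\,\alpha_t}{4}.
\]
Now \eqref{local} follows from \eqref{bessel}.

\smallskip
\emph{Step 5: absorbing the quiet periods.} Call a block $I$ of length $n$ \emph{marked} if it contains a $K$-quiet period $t$ of scale $n$. Let $I^+$ consist of $I$ and the $32n$ periods before it. For each $n$, at most $33$ blocks meet $[1,T]$ without having $I^+\subset[1,T]$. By \eqref{local}, these contribute $\mathcal{O}(1)$ in total, and we discard them. For each remaining marked block, \eqref{sizes} gives
\[
\sum_{\tau=t-32n}^{t-1}g_\tau\ge32nq-\alpha_t\ge16nq .
\]
So $I^+$ contains a period with $g_\tau\ge q/2$, and \eqref{cost} gives $\sum_{\tau\in I^+}D_\tau\ge K/(660n)$.

Go through these intervals $I^+$ in order of increasing length, and select each one that is disjoint from those already selected. Every interval then meets a selected one of no greater length. A selected interval with $|I|=n$ meets at most $67$ intervals for each block length $n'\ge n$, and the reciprocals of these lengths sum to at most $2/n$. Hence
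\[
\sum_{I\text{ marked}}\frac1{|I|}\le134\sum_{I\text{ selected}}\frac1{|I|}\le\frac{134\cdot660}{K}\sum_{t=1}^TD_t .
\]
By \eqref{local}, the $K$-quiet periods therefore contribute at most $(C_2/K)\sum_{t\le T}D_t+\mathcal{O}(1)$ to $\sum_{t\le T}\alpha_t^2/\delta_t$. Every other period contributes at most $4e^KC_1^2\sqrt q$. Take $K=\max\{1,36C_2\}$. The quiet periods then account for at most half of the left side of \eqref{sumrule}, and we conclude that
\begin{align}
\sum_{t=1}^TD_t\le C_3\sqrt q\,T+\mathcal{O}(1). \label{regular}
\end{align}

\smallskip
\emph{Step 6: conclusion.} Let $n=\lceil2C_1q^{-1/4}\rceil$. On any interval $J$ of $n$ periods, \eqref{sizes} gives $\sum_{\tau\in J}g_\tau\ge nq-C_1q^{3/4}\ge nq/2$. So $J$ contains a period with $g_\tau\ge q/2$. If it also contains a $K'$-quiet period, then \eqref{cost} holds with $K'$. Each period lies in at most $n$ intervals of length $n$. By \eqref{regular}, the number of such intervals in $[1,T]$ that contain a $K'$-quiet period is at most
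\[
\frac{20n^2}{K'}\sum_{t=1}^TD_t\le\frac{180\,C_1^2C_3}{K'}\,T+\mathcal{O}(1).
\]
Choose $K'\ge1$, depending only on $H$, so that the coefficient of $T$ is at most $1/10$. Letting $T\to\infty$ proves the lemma with $c_1=e^{-K'}/4$. \qed

\medskip
\noindent\textbf{\emph{Proof of Theorem \ref{barrier}}}. The upper bound, with $C=C_1=48H^{1/4}$, is \eqref{spectral} for $j=1$. Take $c_1$ from Lemma \ref{persist}, and let $c_2=\sqrt{c_1}/(32C_1)$ and $\ell=\lfloor c_2q^{-1/4}\rfloor$. If $\ell=0$, then $\alpha_t\ge q/2\ge c_2q^{3/4}/2$ in every period. Otherwise, Lemma \ref{persist} shows that the hypothesis of Lemma \ref{slow} holds in most periods. In those periods $\alpha_t\ge q\ell/4\ge c_2q^{3/4}/8$. \qed

\end{document}
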